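# ESSENTIALLY QUADRATIC PENALTY FUNCTIONS AND THE CONVERGENCE OF MULTIPLIERS IN CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The method of multipliers with a nonquadratic penalty function is studied on convex programs whose dual solution exists but need not be unique. For exact minimization and a fixed even, differentiable, convex penalty, the multipliers converge on all such programs if and only if the small level sets of the penalty have bounded eccentricity. For essentially quadratic penalties, this means that all constraints carry the same exponent. With unequal exponents, the sharp order of dual growth that restores convergence is found.

The convergence proof rests on a length estimate for sequences in finite dimensions. The estimate also shows that convexity and the existence of a minimizer can replace the Kurdyka-Łojasiewicz inequality in the standard convergence theorem for descent methods. Under the usual boundedness assumptions, it gives convergence of the whole sequence of a line search SQP method on smooth convex programs.

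Key Words: Multiplier methods, essentially quadratic penalty functions, anisotropic proximal point method, finite length, sequential quadratic programming, global convergence

## 1. Introduction

The method of multipliers alternates between minimizing an augmented Lagrangian and adding the gradient of the penalty term to the multiplier vector. For convex programs and a quadratic penalty, the multipliers converge to one dual solution, however many there are (Rockafellar [16]). The proof uses the fact that no step increases the Euclidean distance to any dual solution.

Nonquadratic penalties can be much faster. Kort & Bertsekas [10] showed that penalties growing like $|t|^\rho$ near zero, $1<\rho<2$, give superlinear convergence with a fixed coefficient under a growth condition; see also Bertsekas [2]. Papadakis & Papalambros [14] carried these functions into the line search of sequential quadratic programming (SQP) methods, in the "essentially quadratic" form

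$$P(u)=c\sum_{j=1}^m\Big(\frac{1}{\rho_j}|u_j|^{\rho_j}+\frac12u_j^2\Big),\qquad c>0,\quad \rho_j\in(1,2]. \tag{1.1}$$

They gave each constraint its own exponent and selected the exponents again at every iteration. It is natural to ask whether the multiplier method itself tolerates these two freedoms.

The difficulty is that the distance to a dual solution may now increase. The theory in [2], [10] shows that limit points are optimal and estimates the distance to the dual solution set. Oikonomidis et al. [13] obtained global rates for power penalties. Laude & Patrinos [11] studied the underlying anisotropic proximal point method and proved convergence along subsequences, noting that the standard argument needs a penalty whose gradient preserves directions. As far as we know, convergence of the whole sequence on general convex programs has not been established even for Eq. (1.1) with one fixed exponent $\rho<2$.

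Three general techniques are available for proving such convergence.

- Variable metric versions of the distance argument restrict the variation of the metric (Combettes & Vũ [6]).
- The Kurdyka-Łojasiewicz inequality gives finite length for many descent methods (Attouch et al. [1]), including some SQP methods (Bolte & Pauwels [4]). However, smooth convex functions can violate it (Bolte et al. [3]), and several classical algorithms fail to converge on such functions (Bolte & Pauwels [5]).
- Bounded Euclidean steepest descent curves and proximal sequences of convex functions have finite length (Manselli & Pucci [12], Daniilidis et al. [7]). This rests on self-contraction: each later point is approached monotonically. Stepanov & Teplitskaya [17] extended the length bound to curves that are self-contracted in any norm of a finite dimensional space.

In the present article we prove a length estimate that requires no monotone distance, and use it to settle the question. For convex programs with a dual solution, a common exponent in Eq. (1.1) gives convergence even if it changes arbitrarily between iterations (Corollary 3.4). Unequal exponents can destroy convergence even if they are fixed (Theorem 4.3). More generally, with exact minimization, a fixed even, differentiable, convex penalty guarantees convergence exactly when its small level sets have bounded eccentricity (Theorem 4.2).

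Section 2 reduces the question to geometry. Section 3 proves the length estimate and the convergence of the multipliers, and Section 4 proves the converse. Section 5 applies the estimate to descent and SQP methods.

## 2. Motivation

Consider the convex program

$$\begin{aligned}&\text{minimize}\quad f(x),\quad x\in X,\\ &\text{subject to}\quad g_j(x)\le0\ \ (j\le m_1),\qquad g_j(x)=0\ \ (m_1<j\le m).\end{aligned}\tag{2.1}$$

Here $X\subset R^n$ is nonempty and convex, $f,g_1,\dots,g_{m_1}$ are real convex functions on $X$, and the other $g_j$ are affine. All norms are Euclidean.

Let $Z$ be the convex set of pairs $(x,u)\in X\times R^m$ with $u_j\ge g_j(x)$ for $j\le m_1$ and $u_j=g_j(x)$ otherwise. The dual function

$$q(\lambda)=\inf\{f(x)+\lambda^Tu:\ (x,u)\in Z\}$$

is concave and upper semicontinuous. It equals $-\infty$ if an inequality multiplier is negative. The problem *has a dual solution* if $q$ attains a finite maximum $q^*$. The set of maximizers is denoted by $\Lambda^*$.

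A *penalty* is a differentiable convex function $P:R^m\to R$ with $P(0)=0<P(u)$ for $u\ne0$. Its level sets

$$C_t=\{u:\ P(u)\le t\},\qquad t>0,$$

are compact neighborhoods of the origin that shrink to it as $t\to0$. Also, $\nabla P$ is continuous, $\nabla P(0)=0$, and $u^T\nabla P(u)\ge P(u)$.

Given $\lambda_0$ and penalties $P_k$, the method of multipliers is

$$(x_k,u_k)\ \text{ minimizes }\ f(x)+\lambda_k^Tu+P_k(u)\ \text{ over } Z, \tag{2.2}$$

$$\lambda_{k+1}=\lambda_k+s_k,\qquad s_k=\nabla P_k(u_k). \tag{2.3}$$

Whenever Eq. (2.2) is used, the minima are assumed to be attained. By convexity, the pair $(x_k,u_k)$ also minimizes $f(x)+\lambda_{k+1}^Tu$ over $Z$. Thus it satisfies

$$f(x_k)+\lambda_{k+1}^Tu_k-q(\lambda_{k+1})\le\eta\,u_k^Ts_k \tag{2.4}$$

with $\eta=0$. To allow inexact minimization, we may accept any $(x_k,u_k)\in Z$ that satisfies Eqs. (2.3) and (2.4) for a fixed $\eta\in[0,1)$.

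Since $q(\mu)\le f(x_k)+\mu^Tu_k$, Eq. (2.4) gives

$$u_k^T(\mu-\lambda_k)\ \ge\ q(\mu)-q(\lambda_{k+1})+(1-\eta)\,u_k^Ts_k\qquad\text{for all }\mu. \tag{2.5}$$

The choice $\mu=\lambda_k$ yields

$$q(\lambda_{k+1})\ge q(\lambda_k)+(1-\eta)\,u_k^Ts_k . \tag{2.6}$$

The classical conclusions follow at once. Suppose that a dual solution exists and that all $P_k$ are bounded below by one fixed penalty. By Eq. (2.4), $q(\lambda_1)$ is finite. Since $u_k^Ts_k\ge P_k(u_k)$, Eq. (2.6) gives

$$\sum_k u_k^Ts_k<\infty,\qquad u_k\to0. \tag{2.7}$$

For $\mu\in\Lambda^*$, Eq. (2.5) reads

$$q^*-q(\lambda_{k+1})\le u_k^T(\mu-\lambda_{k+1})+\eta\,u_k^Ts_k . \tag{2.8}$$

Hence every limit point of $\{\lambda_k\}$ is a dual solution.

To go further, suppose that for some $\delta\in(0,1]$,

$$u_k^Ts_k\ge\delta\,\|u_k\|\,\|s_k\|. \tag{2.9}$$

By Eqs. (2.5) and (2.6), all later multipliers and all dual solutions then lie in a half-space at distance at least $(1-\eta)\delta\|s_k\|$ from $\lambda_k$. In other words, each iterate is cut off from its successors to a depth proportional to the step. We show next that this property alone bounds the length of the sequence, however small $\delta$ is.

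## 3. Convergence Analysis

A *chain* consists of points $z_0,z_1,\dots$ in $R^m$, vectors $p_k$ with $\|p_k\|\le1$, and depths $h_k\ge0$, such that

$$z_l\in H_k:=\{y:\ p_k^T(y-z_k)\ge h_k\}\qquad\text{for all }l>k. \tag{3.1}$$

The choice $p_k=0$, $h_k=0$ is allowed. For a finite interval $I$ of indices, define

$$\ell(I)=\sum_{k\in I}\|z_{k+1}-z_k\|,\qquad D(I)=\sum_{k\in I}h_k,\qquad H(I)=\bigcap_{k\in I}H_k .$$

The set $H(I)$ is convex and contains every $z_l$ whose index follows $I$. Since $h_k\le\|p_k\|\,\|z_{k+1}-z_k\|$, we have $D(I)\le\ell(I)$.

A *$\theta$-certificate* for $I$ is a pair $(i,v)$, with $i\in I$ and $v$ in the convex hull of $\{0\}\cup\{p_k:k\in I\}$, such that

$$v^T(y-z_i)\ge\theta\,\ell(I)\qquad\text{for all }y\in H(I). \tag{3.2}$$

It replaces the many cuts in $I$ by a single deep one.

**Lemma 3.1.** For every $\delta\in(0,1]$ there is $\theta=\theta(m,\delta)\in(0,1]$ such that, in any chain in $R^m$, every nonempty interval with $D(I)\ge\delta\,\ell(I)$ has a $\theta$-certificate.

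Proof: Call an interval *$(j,\varepsilon)$-flat* if all its vectors $p_k$ lie within distance $\varepsilon$ of one linear subspace of dimension at most $j$. We prove the following statement by induction on $j$.

> For every $\delta\in(0,1]$ there are $\theta,\varepsilon\in(0,1]$, depending only on $j$ and $\delta$, such that every nonempty $(j,\varepsilon)$-flat interval with $D(I)\ge\delta\ell(I)$ has a $\theta$-certificate.

For $j=m$ this is the lemma. If $\ell(I)=0$, then $v=0$ gives a certificate. For $j=0$ take $\varepsilon=\delta/2$. Flatness then gives $D(I)\le\delta\ell(I)/2$, so that $\ell(I)=0$.

Let $1\le j\le m$, and let $\theta',\varepsilon'$ be the constants for $j-1$ and $\delta/4$. Put

$$a=\frac{\theta'\delta}{4},\qquad \nu=\Big(\frac{a\varepsilon'}{16j}\Big)^j,\qquad \theta=\frac{a\nu\delta}{32},\qquad \varepsilon=\frac\theta2 .$$

Then $\theta\le a$ and $\varepsilon\le\varepsilon'/2$. We shall use the following observation twice.

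(∗) Let $\ell(J)>0$. Suppose that $J$ has a subinterval $J'$ with $D(J')\ge\delta\ell(J)/4$, and that $J'$ is either a single index or $(j-1,\varepsilon')$-flat. Then $J$ has an $a$-certificate.

Indeed, if $J'=\{k\}$, use $(k,p_k)$. Otherwise the induction hypothesis gives a $\theta'$-certificate for $J'$. This is an $a$-certificate for $J$, because $H(J)\subset H(J')$ and $\ell(J')\ge D(J')\ge\delta\ell(J)/4$.

Now let $I$ satisfy $D(I)\ge\delta\ell(I)>0$, and let its vectors lie within $\varepsilon$ of a subspace $E$ of dimension $j$. Denote the orthogonal projection onto $E$ by $\Pi$.

*Division into blocks.* Starting from the left end of $I$, repeatedly remove the shortest initial interval that is not $(j-1,\varepsilon')$-flat. Call the removed intervals *blocks*. The remainder is empty or $(j-1,\varepsilon')$-flat. If its depth is at least $\delta\ell(I)/4$, observation (∗) finishes the proof. We may therefore assume that the blocks have total depth at least $3\delta\ell(I)/4$.

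Call a block $J$ *deep* if $D(J)>\delta\ell(J)/2$. The other blocks have total depth at most $\delta\ell(I)/2$. Hence

$$\sum_{J\text{ deep}}\ell(J)\ \ge\ \sum_{J\text{ deep}}D(J)\ \ge\ \frac{\delta}{4}\,\ell(I). \tag{3.3}$$

A deep block consists of a $(j-1,\varepsilon')$-flat interval, possibly empty, and one more index. One of these two parts has depth at least $\delta\ell(J)/4$. By (∗), the block has an $a$-certificate $(i_J,v_J)$.

*Widening the certificates.* Since $J$ is not $(j-1,\varepsilon')$-flat, we can select $p^{(1)},\dots,p^{(j)}$ successively among its vectors, so that $p^{(i)}$ is at distance greater than $\varepsilon'$ from the span of $\Pi p^{(1)},\dots,\Pi p^{(i-1)}$. Then $\Pi p^{(i)}$ is at distance at least $\varepsilon'/2$ from that span. Define

$$U_J=\Big\{\tfrac12v_J+\sum_{i=1}^jt_i\,p^{(i)}:\ \ 0\le t_i\le\frac a{4j}\Big\}.$$

This set lies in the convex hull of $\{0\}\cup\{p_k:k\in J\}$. Its elements therefore have norm at most one and lie within $\varepsilon$ of $E$. The parallelotope $\Pi U_J$ has $j$-dimensional volume at least $(a\varepsilon'/(8j))^j=2^j\nu$. It thus fills at least the fraction $\nu$ of the unit ball of $E$.

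For $k\in J$ and $y\in H(J)$, we have $p_k^T(y-z_{i_J})\ge p_k^T(z_k-z_{i_J})\ge-\ell(J)$. Consequently,

$$v^T(y-z_{i_J})\ge\frac a4\,\ell(J)\qquad\text{for all }v\in U_J,\ y\in H(J). \tag{3.4}$$

*Selecting a common direction.* For $\bar v$ in the unit ball of $E$, consider the total length of the deep blocks with $\bar v\in\Pi U_J$. By Eq. (3.3), the average of this quantity over the ball is at least $\nu\delta\ell(I)/4$. Fix a point $\bar v$ where it is at least this large, and list the corresponding blocks from left to right as $J_1,\dots,J_r$.

Choose $v_l\in U_{J_l}$ with $\Pi v_l=\bar v$. Then $\|v_l-v_r\|\le2\varepsilon$. Put $y_l=z_{i_{J_l}}$ for $l\le r$, and let $y_{r+1}$ be any point of $H(I)$. For each $l\le r$ we have $y_{l+1}\in H(J_l)$, so Eq. (3.4) gives

$$\begin{aligned}v_r^T(y_{r+1}-y_1)&\ \ge\ \sum_{l=1}^r v_l^T(y_{l+1}-y_l)-2\varepsilon\sum_{l=1}^{r-1}\|y_{l+1}-y_l\|\\ &\ \ge\ \Big(\frac{a\nu\delta}{16}-2\varepsilon\Big)\ell(I)\ =\ \theta\,\ell(I).\end{aligned}$$

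Thus $(i_{J_1},v_r)$ is a $\theta$-certificate for $I$. ●

The averaging over directions descends from the mean width argument of [12] and [7], and an induction on dimension is also used in [17]. In the Euclidean self-contracted case, each step supplies a large set of separating directions. Here we know only one such direction for each step, and the blocks make up for this.

Suppose that the points of a chain lie in a set of diameter $\Omega$. Apply Eq. (3.2) with $y$ the first point after $I$. We find that either $D(I)<\delta\ell(I)$ or $\ell(I)\le\Omega/\theta$. In both cases,

$$D(I)\le\delta\,\ell(I)+\frac{\Omega}{\theta(m,\delta)}\qquad\text{for every }\delta\in(0,1]. \tag{3.5}$$

When every cut is deep, boundedness need not be assumed.

**Lemma 3.2.** Let an infinite chain in $R^m$ have $h_k=\delta\|z_{k+1}-z_k\|$ with $\delta\in(0,1]$, and let $y$ belong to every $H_k$. Then

$$\sum_{k\ge0}\|z_{k+1}-z_k\|\le K(m,\delta)\,\|y-z_0\|,$$

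where $K(m,\delta)$ depends only on $m$ and $\delta$.

Proof: Put $I_N=\{0,\dots,N-1\}$ and $R_N=\|y-z_0\|+\ell(I_N)$. The sequence $R_N$ is nondecreasing, and $\|y-z_N\|\le R_N$. Since $y\in H_N$, we have $\delta\|z_{N+1}-z_N\|\le R_N$. Therefore

$$R_{N+1}\le2R_N/\delta. \tag{3.6}$$

In particular, we may assume $R_0>0$.

If $R_N\ge2R_0$, then $\ell(I_N)\ge R_N/2$. Lemma 3.1 gives an index $i=i(N)<N$ with

$$\operatorname{dist}(z_i,H(I_N))\ge\theta R_N/2. \tag{3.7}$$

Write $z_i=y+\tau_Ne_N$, with $\tau_N>0$ and $\|e_N\|=1$. Then $\theta R_N/2\le\tau_N\le R_{i(N)}\le R_N$.

Suppose also that $R_{N'}>2R_N/\theta$. Then $R_{i(N')}\ge\tau_{N'}>R_N$, so $i(N')>N$. The convex set $H(I_N)$ thus contains $y$ and $y+\tau_{N'}e_{N'}$, and hence also $y+\tau_Ne_{N'}$. Eq. (3.7) now gives

$$\|e_N-e_{N'}\|\ge\theta/2.$$

A set of unit vectors with this mutual separation has at most $M$ elements, where $M$ depends only on $m$ and $\theta$.

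Let $N_1$ be the first index with $R_{N_1}\ge2R_0$. Let $N_{l+1}$ be the first index with $R_{N_{l+1}}>2R_{N_l}/\theta$. At most $M$ of these indices can exist. By Eq. (3.6),

$$\sup_NR_N\le\frac4\delta\Big(\frac4{\theta\delta}\Big)^MR_0 ,$$

which proves the lemma. ●

We can now return to the multipliers.

**Theorem 3.3.** Let problem (2.1) have a dual solution, and let all $P_k$ be bounded below by one penalty. Let the iterates satisfy Eqs. (2.3) and (2.4), and let Eq. (2.9) hold for $k\ge k_0$. Then $\lambda_k$ converges to a dual solution $\lambda^*$. Moreover, for $k\ge k_0$,

$$\|\lambda_k-\lambda^*\|\ \le\ \sum_{l\ge k}\|\lambda_{l+1}-\lambda_l\|\ \le\ K\big(m,(1-\eta)\delta\big)\operatorname{dist}(\lambda_k,\Lambda^*). \tag{3.8}$$

Proof: Put $p_l=u_l/\|u_l\|$ if $u_l\ne0$. If $u_l=0$, then $s_l=0$, and we put $p_l=0$. By Eqs. (2.5), (2.6) and (2.9), the points $\lambda_k,\lambda_{k+1},\dots$ form a chain with depths $(1-\eta)\delta\|s_l\|$, and every $H_l$ contains $\Lambda^*$. Apply Lemma 3.2, with $y$ the point of $\Lambda^*$ nearest to $\lambda_k$. The limit is a dual solution by Eqs. (2.7) and (2.8). ●

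**Corollary 3.4.** Let problem (2.1) have a dual solution, and let the iterates satisfy Eqs. (2.3) and (2.4) with

$$P_k(u)=\sum_{j=1}^m\varphi_k(u_j),$$

where the $\varphi_k$ are even scalar penalties bounded below by one scalar penalty. Then $\lambda_k$ converges to a dual solution, and Eq. (3.8) holds for all $k$ with $\delta=1/m$. This includes Eq. (1.1) with arbitrary common exponents $\rho^{(k)}\in(1,2]$ and coefficients $c_k$ bounded away from zero.

Proof: Corresponding components of $u_k$ and $s_k$ have the same sign. Since $\varphi_k'$ is odd and nondecreasing, an index maximizing $|u_{k,j}|$ also maximizes $|s_{k,j}|$. Hence

$$u_k^Ts_k\ge\max_j|u_{k,j}|\,\max_j|s_{k,j}|\ge\|u_k\|\,\|s_k\|/m,$$

and Theorem 3.3 applies. ●

Eq. (3.8) makes the error $\|\lambda_k-\lambda^*\|$ comparable to $\operatorname{dist}(\lambda_k,\Lambda^*)$. For these penalties, the superlinear orders known for the distance [2], [10] therefore hold for the multipliers themselves.

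## 4. Necessity and Unequal Exponents

We now construct problems on which the multipliers zigzag forever. Similar geometry has been used to produce badly behaved central paths (Gilbert et al. [8]; see also [5]). The objective function comes from Rockafellar's construction for cyclically monotone data [15, Section 24].

**Lemma 4.1.** Let $P$ be a penalty. Let $\{y_i\}$ be bounded in $R^m$, let $\sum_i\|w_i\|<\infty$, and suppose that

$$d_i:=y_{i+1}-y_i=N_i\nabla P(w_i)$$

with positive integers $N_i$. Put $Q_i=\sum_{l<i}w_l^Td_l$, and assume

$$Q_j-Q_i\le w_i^T(y_j-y_i)\qquad\text{for all }i,j. \tag{4.1}$$

Then the problem

$$\text{minimize}\quad f(x)=\sup_j\,(Q_j-y_j^Tx)\qquad\text{subject to}\quad x=0 \tag{4.2}$$

has a Lipschitz convex objective and a nonempty compact dual solution set. The method (2.2), (2.3), with $P_k=P$ and $\lambda_0=y_0$, passes through every $y_i$.

Proof: The sequences $Q_j$ and $y_j$ are bounded, so $f$ is finite, convex and Lipschitz. The dual solution set is $-\partial f(0)$.

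By Eq. (4.1), the supremum defining $f(w_i)$ is attained at $j=i$ and at $j=i+1$. Thus $-\partial f(w_i)$ contains the segment $[y_i,y_{i+1}]$. If $\lambda_k=y_i+l\nabla P(w_i)$ with an integer $0\le l<N_i$, then

$$0\in\partial f(w_i)+\lambda_k+\nabla P(w_i).$$

Hence $x=u=w_i$ solves Eq. (2.2), and $s_k=\nabla P(w_i)$.

Any other minimizer $u'$ gives the same step. Indeed, $P$ must be affine on $[w_i,u']$. Then $\nabla P(w_i)$ is a subgradient of $P$ at $u'$, and so equals $\nabla P(u')$. ●

Let $r(t)$ be the radius of the largest ball about the origin contained in $C_t$. Let $R(t)$ be the radius of the smallest such ball containing $C_t$. We say that $P$ has *bounded eccentricity* if

$$\limsup_{t\to0}\frac{R(t)}{r(t)}<\infty. \tag{4.3}$$

**Theorem 4.2.** Let $P$ be an even penalty on $R^m$, and consider the method (2.2), (2.3) with $P_k=P$. The following statements are equivalent.

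(a) $P$ has bounded eccentricity.

(b) On every problem (2.1) with $m$ constraints and a dual solution, every multiplier sequence has finite length and converges to a dual solution.

(c) On every such problem, every multiplier sequence converges.

Proof: Assume (a). For $u\ne0$ and $t=P(u)$, the vector $\nabla P(u)$ is an outer normal to $C_t$ at $u$. Therefore

$$u^T\nabla P(u)\ge r(t)\|\nabla P(u)\|\ge\frac{r(t)}{R(t)}\|u\|\,\|\nabla P(u)\|.$$

Since $u_k\to0$, Eq. (2.9) holds for large $k$, and Theorem 3.3 gives (b). Clearly (b) implies (c).

Suppose that (a) fails, and let $t\to0$ along a sequence with $r(t)/R(t)\to0$. Let $r(t)v_t$ be a boundary point of $C_t$ nearest to the origin, and let $R(t)e_t$ be a farthest point. A supporting hyperplane at $r(t)v_t$ also supports the inscribed ball. Since $P$ is even, it follows that

$$|v_t^Tu|\le r(t)\qquad\text{for }u\in C_t. \tag{4.4}$$

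Passing to a subsequence, $v_t\to v$ and $e_t\to e$, where $v$ and $e$ are orthogonal unit vectors.

Fix $i\ge0$, and put $b_i=(-1)^iv+2^{-i}e$. Let $w(t)$ maximize $b_i^Tu$ over $C_t$. Then $\nabla P(w(t))$ is a positive multiple of $b_i$, and $w(t)\to0$. Any limit point $\bar w$ of $w(t)/R(t)$ satisfies $\|\bar w\|\le1$ and $b_i^T\bar w\ge b_i^Te$. By Eq. (4.4), it also satisfies $v^T\bar w=0$. Hence $e^T\bar w\ge1$, and so $\bar w=e$. We conclude that $w(t)/\|w(t)\|\to e$.

We may therefore select $w_0,w_1,\dots$ successively, each as small as we wish, so that

$$\nabla P(w_i)=\sigma_ib_i,\quad 0<\sigma_i\le2^{-i},\qquad \Big\|\frac{w_i}{\|w_i\|}-e\Big\|\le\frac{2^{-i-2}}5. \tag{4.5}$$

Put $N_i=\lceil1/\sigma_i\rceil$ and $d_i=N_i\sigma_ib_i$. Since $w_i^Td_i>0$, we may also require

$$5\|w_{i+1}\|\le w_i^Td_i,\qquad 10\|w_{i+1}\|\le2^{-i-2}\|w_i\|. \tag{4.6}$$

Let $y_0=0$ and $y_{i+1}=y_i+d_i$. We have $1\le N_i\sigma_i\le1+2^{-i}$. The components of $y_j-y_i$ along $v$ and $e$ are thus at most 3 and 4 in absolute value, and $\|y_j-y_i\|\le5$.

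It remains to check Eq. (4.1), which is an equality for $j=i$ and $j=i+1$. For $j<i$, Eq. (4.6) gives

$$Q_i-Q_j\ge w_{i-1}^Td_{i-1}\ge5\|w_i\|\ge w_i^T(y_i-y_j).$$

For $j\ge i+2$, we have $e^T(y_j-y_{i+1})\ge2^{-i-1}$. Eqs. (4.5) and (4.6) then give

$$w_i^T(y_j-y_{i+1})\ge2^{-i-2}\|w_i\|\ge10\|w_{i+1}\|\ge5\sum_{l>i}\|w_l\|\ge Q_j-Q_{i+1}.$$

Adding $w_i^Td_i=Q_{i+1}-Q_i$ proves Eq. (4.1). By Lemma 4.1 the multipliers pass through every $y_i$. Since $\|y_{i+1}-y_i\|\ge1$, statement (c) fails. ●

Evenness was not used in proving that (a) implies (b).

For the essentially quadratic penalty we can say exactly how flat the dual function must be for failure to occur. We say that $q$ has *growth of order* $\gamma\ge1$ if, for some $\kappa>0$,

$$q^*-q(\lambda)\ge\kappa\operatorname{dist}(\lambda,\Lambda^*)^\gamma\qquad\text{whenever }\operatorname{dist}(\lambda,\Lambda^*)\le1. \tag{4.7}$$

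**Theorem 4.3.** Let $P$ be given by Eq. (1.1), with $\rho_-=\min_j\rho_j<\rho_+=\max_j\rho_j$. Consider the method (2.2), (2.3) with $P_k=P$, and put

$$\gamma^*=\frac{\rho_+}{\rho_+-\rho_-}.$$

(a) If problem (2.1) has a dual solution and $q$ has growth of order $\gamma<\gamma^*$, the multipliers have finite length and converge to a dual solution.

(b) There is a problem of the form (4.2), with growth of order $\gamma^*$, on which a multiplier sequence is bounded but does not converge.

Proof: Part (a) follows the usual Łojasiewicz argument. For $k\ge1$, put $E_k=q^*-q(\lambda_k)$ and $\Delta_k=E_k-E_{k+1}$. If some $E_k$ vanishes, Eq. (2.6) shows that the multipliers are constant from then on. Assume therefore that all $E_k$ are positive. Below, $K$ denotes constants independent of $k$.

By Eq. (2.8),

$$E_{k+1}\le\|u_k\|\operatorname{dist}(\lambda_{k+1},\Lambda^*).$$

At distances greater than one, concavity and Eq. (4.7) give $q^*-q(\lambda)\ge\kappa\operatorname{dist}(\lambda,\Lambda^*)$. Since $u_k\to0$, the distance of $\lambda_{k+1}$ is at most one for large $k$. Then $E_{k+1}^{1-1/\gamma}\le K\|u_k\|$.

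Eq. (2.6) gives $\Delta_k\ge c\sum_j|u_{k,j}|^{\rho_j}$, and $\Delta_k\to0$. For large $k$, it follows that

$$\|u_k\|\le K\Delta_k^{1/\rho_+},\qquad \|s_k\|\le K\Delta_k^{1-1/\rho_-}.$$

Combining these estimates,

$$\|s_k\|\le K\Delta_kE_{k+1}^{-\beta},\qquad \beta=\Big(1-\frac1\gamma\Big)\frac{\rho_+}{\rho_-}<1.$$

If $E_{k+1}\ge E_k/2$, then $\|s_k\|\le K\int_{E_{k+1}}^{E_k}t^{-\beta}dt$, and these integrals have a finite sum. For the other indices, $\|s_k\|\le KE_k^{1-1/\rho_-}$, and these bounds decrease geometrically. The length is therefore finite, and the limit is a dual solution by Section 2.

For part (b), number the constraints so that $\rho_1=\rho_-$ and $\rho_2=\rho_+$. All components after the second will be zero and are omitted. For $A\ge\max(1,1/c)$, put

$$y_i=\Big(\frac{(-1)^{i+1}}2,\,-2^{1-i}\Big),\qquad d_i=\big((-1)^i,\,2^{-i}\big),\qquad N_i=\big\lceil A\,2^{(\rho_--1)\gamma^*i}\big\rceil .$$

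Let $w_i=((-1)^i\xi_i,\zeta_i)$, where $\xi_i,\zeta_i\in(0,1)$ solve

$$c\,(\xi_i^{\rho_--1}+\xi_i)=\frac1{N_i},\qquad c\,(\zeta_i^{\rho_+-1}+\zeta_i)=\frac{2^{-i}}{N_i}.$$

Then $d_i=N_i\nabla P(w_i)$, and $\xi_i$ is nonincreasing. The function $t^{\rho_+-1}+t$ is increasing and concave and vanishes at zero, so $\zeta_{i+1}\le\zeta_i/2$.

On $(0,1)$ we have $t\le t^{\rho_\pm-1}$. Hence, up to positive factors bounded above and below in terms of $c$ and $\rho_\pm$,

$$\xi_i\asymp A^{-1/(\rho_--1)}\,2^{-\gamma^*i},\qquad 2^{-i}\zeta_i\asymp A^{-1/(\rho_+-1)}\,2^{-\gamma^*i}. \tag{4.8}$$

Fix $A$ so large that $\xi_i\le2^{-i}\zeta_i/8$ for all $i$.

For $l<i$ we have $(w_l-w_i)^Td_l\ge0$. Summing over $j\le l<i$ proves Eq. (4.1) for $j<i$. For $j\ge i+2$,

$$w_i^T(y_j-y_i)-(Q_j-Q_i)=\sum_{l=i+1}^{j-1}(w_i-w_l)^Td_l\ \ge\ 2^{-i-2}\zeta_i-\sum_{l\ge i}\xi_l\ \ge\ 0 .$$

Lemma 4.1 applies, so the multipliers follow the polygon through the $y_i$ and do not converge.

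Finally we verify the growth. Let $S$ be the segment joining $(-\frac12,0)$ and $(\frac12,0)$. We have $q^*=f(0)=\lim Q_j$ and $f(x)\ge q^*+|x_1|/2$, so $S\subset\Lambda^*$. By Eq. (4.8), for some $\kappa>0$,

$$q^*-Q_j\ge2^{-j}\zeta_j\ge\kappa\operatorname{dist}(y_j,S)^{\gamma^*}.$$

Thus the concave function $\psi(\lambda)=q^*-\kappa\operatorname{dist}(\lambda,S)^{\gamma^*}$ satisfies $\psi(y_j)\ge Q_j$. Given $\lambda$, let $x$ be a supergradient of $\psi$ at $\lambda$. Then $Q_j\le\psi(\lambda)+x^T(y_j-\lambda)$ for all $j$, whence

$$q(\lambda)\le f(x)+\lambda^Tx\le\psi(\lambda).$$

This shows that $\Lambda^*=S$ and that Eq. (4.7) holds with $\gamma=\gamma^*$. ●

Since the exponents lie in $(1,2]$, we always have $\gamma^*>2$. Fixed unequal exponents therefore preserve convergence when the dual function has quadratic growth.

## 5. Global Convergence of Descent and SQP Methods

Lemmas 3.1 and 3.2 are not specific to multipliers. Consider the two conditions used by Attouch et al. [1] for a function $F$ and steps $d_k=x_{k+1}-x_k$:

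$$F(x_{k+1})+a\|d_k\|^2\le F(x_k), \tag{5.1}$$

$$\|w_{k+1}\|\le b\|d_k\|\quad\text{for some }w_{k+1}\in\partial F(x_{k+1}), \tag{5.2}$$

with constants $a,b>0$. Their convergence theorem requires the Kurdyka-Łojasiewicz inequality. Although convexity does not imply that inequality [3], it gives the same conclusion.

**Theorem 5.1.** Let $F$ be a closed proper convex function on $R^n$ that has a minimizer. Every sequence satisfying Eqs. (5.1) and (5.2) has finite length and converges to a minimizer.

Proof: Let $k_0<k_1<\cdots$ be the indices $k\ge1$ with $\|d_k\|>\|d_{k-1}\|/2$. If there are finitely many, the steps eventually decrease geometrically. Otherwise put $z_i=x_{k_i}$, and note that

$$\|z_{i+1}-z_i\|\le\sum_{k_i\le k<k_{i+1}}\|d_k\|\le2\|d_{k_i}\|. \tag{5.3}$$

The vector $p_i=-w_{k_i}/(2b\|d_{k_i}\|)$ has norm at most one. If $F(y)\le F(x_{k_i+1})$, the subgradient inequality and Eq. (5.1) give

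$$p_i^T(y-z_i)\ge\frac a{2b}\|d_{k_i}\|\ge\frac a{4b}\|z_{i+1}-z_i\|. \tag{5.4}$$

This applies to every later $z_l$ and to every minimizer. By Lemma 3.2, the sequence $\{z_i\}$ has finite length. Taking $y=z_{i+1}$ in Eq. (5.4) shows that $\sum_i\|d_{k_i}\|<\infty$. By Eq. (5.3), the sequence $\{x_k\}$ has finite length.

In either case $w_k\to0$. The graph of $\partial F$ is closed, so the limit is a minimizer. ●

For example, let $F$ be convex with an $L$-Lipschitz gradient and a minimizer. A sweep of cyclic coordinate gradient descent with stepsize $1/L$ satisfies Eqs. (5.1) and (5.2) with $a=L/2$ and $b=2L\sqrt n$. Its iterates therefore converge. In contrast, exact coordinate minimization can fail to converge on smooth convex functions [5].

An SQP step supplies only an approximate subgradient of the merit function. To handle this, we use Eq. (3.5).

**Lemma 5.2.** Let $F:R^n\to R$ be convex, let $\{x_k\}$ be bounded, and put $\Delta_k=F(x_k)-F(x_{k+1})$. Suppose that there are $b>0$ and vectors $w_k$ such that

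$$\|x_{k+1}-x_k\|^2\le b\Delta_k,\qquad\|w_k\|^2\le b\Delta_k, \tag{5.5}$$

$$F(y)\ge F(x_k)-b\Delta_k+w_k^T(y-x_k)\qquad\text{for all }y. \tag{5.6}$$

Then $\{x_k\}$ has finite length and converges to a minimizer of $F$.

Proof: We may take $b$ to be an integer. Divide the indices into consecutive windows of $8b$ iterations. Let $\sigma_i\ge0$ be the square root of the sum of $\Delta_k$ over window $i$. Since $F$ is bounded on the iterates, $\sum_k\Delta_k<\infty$, and the $\sigma_i$ have an upper bound $\bar\sigma$. By Eq. (5.5) and the Cauchy-Schwarz inequality, the steps in window $i$ have total length at most $3b\sigma_i$.

Let $k_i$ minimize $\Delta_k$ in window $i$, and put $z_i=x_{k_i}$. Suppose that $\sigma_{i+1}>\sigma_i/2$. Then

$$\|w_{k_i}\|^2\le b\Delta_{k_i}\le\sigma_i^2/8\le\sigma_{i+1}^2/2.$$

For $l\ge i+2$ we have $F(z_l)\le F(z_i)-\sigma_{i+1}^2$. Put $p_i=-w_{k_i}/\sigma_{i+1}$ and $h_i=\sigma_{i+1}/2$. Then $\|p_i\|\le1$, and Eq. (5.6) gives

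$$p_i^T(z_l-z_i)\ge h_i\qquad(l\ge i+2).$$

If instead $\sigma_{i+1}\le\sigma_i/2$, put $p_i=0$ and $h_i=0$. In both cases,

$$\sigma_{i+1}\le\sigma_i/2+2h_i. \tag{5.7}$$

The even numbered $z_i$ form a chain, and so do the odd numbered ones. Let $T=\sum_{i\le N}\sigma_i$, and let $\Omega$ be the diameter of the set of iterates. Apply Eq. (3.5) to both chains, with $\delta=1/(48b)$ and $\theta=\theta(n,\delta)$:

$$\sum_{i<N}h_i\le2\Big[3b\delta\,(T+\bar\sigma)+\frac\Omega\theta\Big]=\frac{T+\bar\sigma}8+\frac{2\Omega}\theta .$$

Summing Eq. (5.7) over $i<N$ now gives $T\le4\sigma_0+\bar\sigma+16\Omega/\theta$, independently of $N$. The length is therefore finite. Passing to the limit in Eq. (5.6) shows that the limit is a minimizer. ●

Consider now problem (2.1) with $X=R^n$ and inequality constraints only. Let $d_k$ solve

$$\text{minimize}\quad\nabla f(x_k)^Td+\tfrac12d^TB_kd\qquad\text{subject to}\quad g(x_k)+\nabla g(x_k)^Td\le0, \tag{5.8}$$

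with multiplier vector $\lambda_k\ge0$. As in Han [9], and in the global analysis of [14], progress is measured by the absolute value merit function

$$F(x)=f(x)+c\sum_j\max\{0,g_j(x)\}.$$

Its predicted decrease is $\pi_k=-\nabla f(x_k)^Td_k+c\sum_j\max\{0,g_j(x_k)\}$. Fix $\omega\in(0,1)$. Set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the first of $1,\frac12,\frac14,\dots$ satisfying

$$F(x_k+\alpha_kd_k)\le F(x_k)-\omega\alpha_k\pi_k .$$

**Theorem 5.3.** Let $f$ and the $g_j$ be convex and twice continuously differentiable. Assume that the subproblems (5.8) are feasible, that no component of any $\lambda_k$ exceeds $c$, and that $\{x_k\}$ is bounded. Let the $B_k$ be symmetric, with eigenvalues in a fixed compact subset of $(0,\infty)$. Then $\{x_k\}$ has finite length and converges to a solution of the problem.

Proof: Let $L(x,\lambda)=f(x)+\lambda^Tg(x)$. The optimality conditions for Eq. (5.8) give

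$$w_k:=\nabla_xL(x_k,\lambda_k)=-B_kd_k,\qquad \pi_k=d_k^TB_kd_k+e_k,$$

where $e_k=F(x_k)-L(x_k,\lambda_k)\ge0$. In particular, $\{d_k\}$ is bounded.

Taylor's theorem and the linearized constraints give

$$F(x_k+\alpha d_k)\le F(x_k)-\alpha\pi_k+K\alpha^2\|d_k\|^2,\qquad0\le\alpha\le1,$$

with $K$ independent of $k$. The stepsizes are therefore bounded away from zero. Consequently $\|d_k\|^2$, $\|w_k\|^2$ and $e_k$ are at most a fixed multiple of $F(x_k)-F(x_{k+1})$. By convexity,

$$F(y)\ge L(y,\lambda_k)\ge F(x_k)-e_k+w_k^T(y-x_k).$$

Lemma 5.2 shows that $\{x_k\}$ has finite length and converges to a minimizer of $F$. Since $d_k\to0$, the constraints in Eq. (5.8) show that the limit is feasible. It is therefore a solution. ●

No second order condition, uniqueness of the solution, or restriction on the variation of $B_k$ is needed.

## 6. Conclusion

On convex programs with a dual solution, the exact multiplier method with a fixed even, differentiable, convex penalty always converges precisely when that penalty has bounded eccentricity. The two freedoms in the essentially quadratic penalty thus have different effects. A common exponent may be changed at every iteration, and the remaining length of the multiplier sequence is still at most a constant times its distance to the dual solution set. Fixed unequal exponents guarantee convergence under dual growth of order below $\rho_+/(\rho_+-\rho_-)$, and can fail at that order.

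The underlying length estimate uses only separation by half-spaces in finite dimensions. For this reason it also gives convergence of the whole sequence for the descent and SQP methods of Section 5.

Several questions remain. The constant $K(m,\delta)$ obtained here grows very quickly with $m$, and its true order is unknown to us. For penalties that are not even, bounded eccentricity has only been shown to be sufficient. The objective functions in the examples of Section 4 are nonsmooth, and we have not determined whether failure can occur with smooth data and $X=R^n$.
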